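# Finding Optimal Bayesian Networks Without the Composition Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering and Meek (2002) proved that greedy equivalence search reaches an inclusion-optimal Bayesian network in the large-sample limit, provided the generative distribution has the composition property. Their theorem bounds neither the running time nor the size of the models visited. We replace the forward phase of the search and strengthen the theorem in three ways. First, composition is no longer needed: it suffices that the distribution be a product of factors on at most $d+1$ variables, as is every Bayesian network with at most $d$ parents per node, faithful or not, positive or not. Second, under either hypothesis the search never overshoots. If the model returned has at most $k$ parents per node, so does every model visited, and the search uses $O(n^{k+d+3})$ contingency tables, each on at most $\max(d+1,k+2)$ variables. Third, we give a finite-sample guarantee for arbitrary discrete distributions: the output fits as well as the best network with $d$ parents per node, up to any given tolerance, and each of its proper sub-models fits worse by an explicit margin.

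## 1 Introduction

Learning a Bayesian network with the fewest parameters is NP-hard even when data are plentiful (Chickering, Heckerman and Meek, 2004). A more attainable target is an *inclusion-optimal* model, which represents the generative distribution although none of its proper sub-models does. Building on Meek (1997) and Chickering (2002), Chickering and Meek (2002, Theorem 4) showed that greedy equivalence search (GES) asymptotically finds such a model whenever the distribution has the *composition property*.

That theorem has two limitations. Composition fails for a network as small as an exclusive-or of two bits, and GES then returns the empty graph. Also, even when composition holds, the theorem does not say how dense the intermediate models become, so it gives no bound on time or data. Starting from the complete graph avoids the first problem, as those authors observed, but requires a table over all $n$ variables.

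Later work has treated the two limitations separately. Chickering and Meek (2015) reduce the number of score evaluations to a polynomial, leaving open a practical forward phase with such a guarantee. Chickering (2020) shows that it suffices to condition on as many variables as there are parents in the generative network. Both guarantees assume that the distribution is perfect with respect to a DAG over the observed variables. Nielsen, Kočka and Peña (2003) randomize GES but keep composition. Marx, Gretton and Mooij (2021) and Lee, Krishnamoorthy and Piatkowski (2026) find Markov blankets in the presence of exclusive-or relations, under weakened forms of faithfulness. Without faithfulness, efficient algorithms are known for Markov networks of bounded treewidth (Narasimhan and Bilmes, 2004) and for positive Markov networks of bounded degree (Abbeel, Koller and Ng, 2006; Hamilton, Koehler and Moitra, 2017). These do not return inclusion-optimal DAGs.

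In this paper, we address both limitations with one algorithm, *peeling equivalence search* (PES). It takes an integer $d$ as input. It finds an inclusion-optimal model if the distribution has the composition property, in which case $d=0$ will do, or if the distribution is a product of factors on at most $d+1$ variables. Every distribution satisfies the latter condition for some $d$. The cost is exponential only in $d$ and in the largest number of parents *in the model returned*.

PES removes one variable at a time, always choosing one with a smallest Markov blanket, and then runs the backward phase of GES. The removal rule is the minimum-degree heuristic for triangulation, and Mokhtarian et al. (2021) use recursive removal by Markov blankets under faithfulness. Our results rest on two further arguments. One shows that a blanket can be verified from small tables, by regenerating the removed variables and checking that the low-order marginals do not change. The other shows that removing a "wrong" variable never forces the search to visit a model with more parents per node than its final answer.

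Section 2 fixes notation and describes the algorithm. Section 3 contains the theorems. Section 4 gives examples showing that it is not enough to let GES add several edges at once, and Section 5 discusses what remains open.

## 2 Background

Capital letters denote variables, bold letters denote sets of variables, and calligraphic letters denote graphs. The observed set $\mathbf O$ contains $n\ge2$ variables, each with between $2$ and $r$ states. Records are independent draws from a distribution $p(\mathbf O)$, which may contain zeros. Logarithms are natural. Entropy $H$ and mutual information $I$ refer to $p$ unless a subscript says otherwise.

### 2.1 Directed Graphical Models

A directed acyclic graph (DAG) $\mathcal G$ *includes* a distribution if that distribution factors as $\prod_X q(X\mid \mathbf{Pa}_X^{\mathcal G})$. The *family* of a node consists of the node and its parents. The *in-degree* $\deg(\mathcal G)$ is the largest number of parents of any node.

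We write $\mathbf X\perp_{\mathcal G}\mathbf Y\mid\mathbf Z$ for d-separation. By Lauritzen et al. (1990), this holds if and only if $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in the moral graph of the subgraph induced by $\mathbf X\cup\mathbf Y\cup\mathbf Z$ and their ancestors. The moral graph joins any two nodes that lie in a common family.

A distribution is *perfect* with respect to $\mathcal G$ if its independences are exactly the d-separations of $\mathcal G$. It has the *composition property* if $X$ is independent of a set $\mathbf Y$ given $\mathbf Z$ whenever $X$ is independent of each member of $\mathbf Y$ given $\mathbf Z$.

### 2.2 Inclusion, Optimality and Loss

We write $\mathcal G\le\mathcal H$ if every distribution included in $\mathcal G$ is included in $\mathcal H$, or equivalently if every d-separation of $\mathcal H$ holds in $\mathcal G$. The two DAGs are *equivalent* if also $\mathcal H\le\mathcal G$; otherwise we write $\mathcal G<\mathcal H$. A DAG $\mathcal G$ is *inclusion optimal* if it includes $p$ and no $\mathcal G'<\mathcal G$ does.

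The *loss* of $\mathcal G$ is

$$L(\mathcal G)=\min_{q\text{ included in }\mathcal G}\mathrm{KL}(p\,\|\,q)=\sum_{X}H(X\mid\mathbf{Pa}_X^{\mathcal G})-H(\mathbf O).$$

It vanishes exactly when $\mathcal G$ includes $p$, and $\mathcal G\le\mathcal H$ implies $L(\mathcal G)\ge L(\mathcal H)$. Deleting an edge $Y\to X$ raises the loss by $I(X;Y\mid \mathbf{Pa}_X^{\mathcal G}\setminus Y)$.

Let $L_d$ be the smallest loss of a DAG with in-degree at most $d$. Let $\Delta$ be the smallest positive loss of any DAG, or $\infty$ if there is none. Every nonzero $I(X;Y\mid\mathbf S)$ is at least $\Delta$, because it is the loss of a suitably ordered complete DAG with one edge deleted.

### 2.3 Tables and Their Accuracy

A *table* on $\mathbf T$ is the empirical distribution of $\mathbf T$ in a batch of records. We write $\|u-v\|_{\mathbf T}$ for the total variation distance between the marginals of $u$ and $v$ on $\mathbf T$. This distance can only decrease when $\mathbf T$ shrinks. By Hoeffding's inequality and a union bound over events, a table $\hat u$ with $R$ cells, built from $N$ independent draws from $u$, satisfies

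$$\Pr(\|\hat u-u\|_{\mathbf T}>a)\le 2^{R}e^{-2Na^2}.\tag{1}$$

Put $\omega(a)=a\log(er/a)$. This function is increasing on $(0,1]$ and satisfies $\omega(a)\ge a$ there. The next bound is of a standard type (Alicki and Fannes, 2004; Winter, 2016).

**Lemma 1** *If $\|u-v\|_{\{X\}\cup\mathbf Z}\le a\le1$, then $|H_u(X\mid\mathbf Z)-H_v(X\mid\mathbf Z)|\le\omega(a)$.*

**Proof:** We may assume that the distance equals $a$. The two marginals are then mixtures $(1-a)\mu+au'$ and $(1-a)\mu+av'$ with a common part $\mu$. Conditioning on the mixture component lowers the conditional entropy by an amount between zero and the binary entropy $h(a)$. Hence both conditional entropies exceed $(1-a)H_\mu(X\mid\mathbf Z)$ by an amount in $[0,\,a\log r+h(a)]$. Finally, $h(a)\le a\log(e/a)$. $\square$

### 2.4 Backward Equivalence Search

The second phase of GES is *backward equivalence search* (BES). It considers every model obtained by deleting one edge from a DAG equivalent to the current one, and moves to the best of these as long as the score strictly improves. Chickering (2002) indexes these moves by the deleted edge and a subset of the other parents of its head, and checks and applies each in polynomial time. At in-degree $k$ there are thus $O(n^{k+1})$ moves to consider.

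A decomposable score $\sum_X s(X,\mathbf{Pa}_X)$ is *locally consistent* if, with probability tending to one, adding an edge $Y\to X$ raises it when $I(X;Y\mid\mathbf{Pa}_X)>0$ and lowers it otherwise. We consider only scores that agree on equivalent DAGs. With such a score, BES started from a model that includes $p$ asymptotically returns an inclusion-optimal model (Chickering and Meek, 2002, Theorem 3).

An edge $Y\to X$ is *covered* if $\mathbf{Pa}_X=\mathbf{Pa}_Y\cup\{Y\}$.

**Theorem 2 (Chickering, 2002)** *If $\mathcal G\le\mathcal H$, then a sequence of edge additions and covered-edge reversals leads from $\mathcal G$ to $\mathcal H$ through DAGs.*

Reversing a covered edge gives an equivalent DAG (Chickering, 1995) and swaps the numbers of parents of its endpoints. Therefore $\mathcal G\le\mathcal H$ implies $\deg(\mathcal G)\le\deg(\mathcal H)$. If $\mathcal G<\mathcal H$, then $\mathcal G$ has fewer edges than $\mathcal H$, and the last addition in the sequence shows that $\mathcal G\le\mathcal H'$ for some $\mathcal H'$ one BES move away from $\mathcal H$.

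### 2.5 Peeling Equivalence Search

PES takes as input $d\in\{0,\dots,n-1\}$ and $\varepsilon,\delta\in(0,1)$, and draws records as it needs them. Define $\rho,\theta,\alpha,\eta,\beta\in(0,1)$ by

$$\omega(\rho)=\frac{\varepsilon}{4n},\qquad \theta=\frac{\rho}{n+1},\qquad \alpha=\frac{\theta}{12},\qquad \eta=\frac{\theta^2}{n^2},\qquad \omega(\beta)=\frac\eta2 .$$

Up to powers of $\log(nr/\varepsilon)$, which the notation $\tilde O$ also hides, $\theta$ is of order $\varepsilon/n^2$, and $\eta$ and $\beta$ are of order $\varepsilon^2/n^6$.

**Forward phase.** Set $\mathbf W_0=\mathbf O$. Stage $i=1,\dots,n$ chooses a variable $X_i\in\mathbf W_{i-1}$, sets $\mathbf W_i=\mathbf W_{i-1}\setminus X_i$, and chooses parents $\mathbf S_i\subseteq\mathbf W_i$ together with a conditional distribution $\kappa_i(X_i\mid\mathbf S_i)$.

The stage proceeds in rounds $j=0,1,\dots,n-i$. The *candidates* of round $j$ are the pairs $(X,\mathbf S)$ with $X\in\mathbf W_{i-1}$, $\mathbf S\subseteq\mathbf W_{i-1}\setminus X$ and $|\mathbf S|=j$. The round draws two fresh batches, each of

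$$N_j=\left\lceil 72\,\theta^{-2}\left(r^{\max(d+1,\,j+2)}+\log(10\,n^{j+d+4}/\delta)\right)\right\rceil$$

records, and examines each candidate as follows.

1. *Fit.* Let $\kappa(X\mid\mathbf S)$ be the empirical conditional distribution in the first batch, taken to be uniform at unseen values of $\mathbf S$.
2. *Regenerate.* In a copy of each record of the second batch, redraw $X$ from $\kappa$. Then redraw $X_{i-1},\dots,X_1$, in that order, from $\kappa_{i-1},\dots,\kappa_1$, always using the current values of the parents.
3. *Compare.* The candidate *passes* if the original and regenerated tables are within distance $i\theta$ on every *test set*. The test sets are:
   - all subsets of $\mathbf O$ of size $d+1$;
   - the families $\mathbf S\cup\{X\}$ and $\mathbf S_l\cup\{X_l\}$ for $l<i$;
   - the sets $\mathbf S\cup\{X,Y\}$ for $Y\in\mathbf W_{i-1}\setminus(\mathbf S\cup\{X\})$.

The stage ends with the first round in which some candidate passes, and any such candidate becomes $(X_i,\mathbf S_i,\kappa_i)$. If none ever passes, PES reports failure. We call $k=\max_i|\mathbf S_i|$ the *level* of the run.

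Redrawing a single variable to test an independence is the idea of the conditional randomization test (Candès et al., 2018). Here it is essential that the change be propagated to the variables already removed.

**Backward phase.** Let $\mathcal F_n$ be the DAG in which each $X_i$ has parents $\mathbf S_i$. Draw a fresh batch of $\lceil (r^{k+1}+\log(2n^{k+1}/\delta))/(2\beta^2)\rceil$ records, with empirical entropy $\hat H$. Run BES from $\mathcal F_n$ with the penalized log-likelihood

$$-\sum_X\hat H(X\mid\mathbf{Pa}_X^{\mathcal G})-2\eta\cdot(\text{number of edges of }\mathcal G),$$

and return the result.

## 3 Results

For the analysis, let $\mathcal F_i$ be a DAG that is complete on $\mathbf W_i$ and whose remaining edges give $X_l$ the parents $\mathbf S_l$ for $l\le i$. The *defect* of a candidate $(X,\mathbf S)$ at stage $i$ is

$$I\big(X;\ \mathbf W_{i-1}\setminus(\mathbf S\cup\{X\})\mid\mathbf S\big).$$

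By the chain rule, the loss of $\mathcal F_i$ is the sum of the defects accepted so far:

$$L(\mathcal F_i)=H(\mathbf W_i)+\sum_{l\le i}H(X_l\mid\mathbf S_l)-H(\mathbf O)=\sum_{l\le i}I(X_l;\mathbf W_l\setminus\mathbf S_l\mid\mathbf S_l).\tag{2}$$

Given the earlier rounds and the first batch, the regenerated records of a candidate are independent draws from

$$q=p(\mathbf W_{i-1}\setminus X)\,\kappa(X\mid\mathbf S)\prod_{l<i}\kappa_l(X_l\mid\mathbf S_l).\tag{3}$$

Let $q_i$ be this distribution for the candidate accepted at stage $i$, and let $q_0=p$.

Call a run *accurate* if every table of the forward phase is within $\alpha$ of the corresponding marginal of $p$ or $q$, and every table on $k+1$ variables in the last batch is within $\beta$ of the marginal of $p$.

A run is accurate with probability at least $1-\delta$. Indeed, round $j$ has at most $n^{j+1}$ candidates, each with at most $n^{d+1}+n$ test sets, so it uses at most $5n^{j+d+2}$ tables. By (1), it contains an inaccurate table with conditional probability at most $\delta/(2n^2)$. There are at most $n^2$ rounds, and the last batch contributes at most $\delta/2$ more.

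We begin with the backward phase.

**Lemma 3** *In an accurate run, the backward phase returns a DAG $\mathcal G\le\mathcal F_n$ such that $L(\mathcal G)\le L(\mathcal F_n)+\varepsilon/2$, and $L(\mathcal G')\ge L(\mathcal G)+\eta$ for every $\mathcal G'<\mathcal G$.*

**Proof:** Every model considered is included in $\mathcal F_n$, and so has in-degree at most $k$. The change in loss caused by a deletion is therefore a difference of two conditional entropies on at most $k+1$ variables. By Lemma 1, it is estimated to within $2\omega(\beta)=\eta$.

A deletion improves the score exactly when this estimate is below $2\eta$. Thus each move made costs less than $3\eta$, and the total cost is at most $3\eta n^2/2=3\theta^2/2\le\varepsilon/2$.

At termination, each available move costs at least $\eta$. If $\mathcal G'<\mathcal G$, then by Theorem 2 we have $\mathcal G'\le\mathcal H'$ for the result $\mathcal H'$ of one such move. Hence $L(\mathcal G')\ge L(\mathcal H')\ge L(\mathcal G)+\eta$. $\square$

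Turning to the forward phase, we first show that good candidates pass, whatever errors were made at earlier stages.

**Lemma 4** *In an accurate run:*

1. *$\|q_i-p\|_{\mathbf T}\le i\theta+2\alpha\le\rho$ for every test set $\mathbf T$ of the candidate accepted at stage $i$;*
2. *every examined candidate with defect at most $\theta^2/2$ passes.*

*In particular, PES does not report failure.*

**Proof:** Part 1 follows from the triangle inequality.

For part 2, let $(X,\mathbf S)$ be such a candidate at stage $i$. Put $\mathbf W=\mathbf W_{i-1}\setminus X$, and let $q$ be as in (3). The defect is the divergence of $p(\mathbf W_{i-1})$ from $p(\mathbf W)p(X\mid\mathbf S)$. By Pinsker's inequality, these two distributions are within $\theta/2$ of each other.

The distance from $p(\mathbf W)p(X\mid\mathbf S)$ to $p(\mathbf W)\kappa$ equals that from $p(X,\mathbf S)$ to $p(\mathbf S)\kappa$. It is at most $2\alpha$, because the first-batch table $\hat p(X,\mathbf S)=\hat p(\mathbf S)\kappa$ is within $\alpha$ of both.

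Now $q_{i-1}$ and $q$ arise from $p(\mathbf W_{i-1})$ and $p(\mathbf W)\kappa$ by appending the same conditional distributions. Hence

$$\|q-q_{i-1}\|_{\mathbf O}\le\theta/2+2\alpha .$$

Each test set $\mathbf T$ either lies in $\mathbf W_{i-1}$, where $q_{i-1}$ agrees with $p$, or was a test set of the candidate accepted at stage $i-1$. In both cases $\|q_{i-1}-p\|_{\mathbf T}\le(i-1)\theta+2\alpha$. Allowing $\alpha$ for each of the two tables, the observed distance is at most $(i-1)\theta+\theta/2+6\alpha=i\theta$.

Finally, the candidates of round $n-i$ have defect zero, so every stage accepts some candidate. $\square$

We next show that the accepted candidates are jointly good. This is the step that replaces composition. Regeneration raises the joint entropy by about the loss incurred, whereas the low-order marginals limit how high the entropy can go. Define

$$\Phi(a)=\max\{H_u(\mathbf O):\ \|u-p\|_{\mathbf T}\le a\text{ whenever }|\mathbf T|=d+1\}-H(\mathbf O).$$

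**Definition (Factorization of Order $d+1$)**

*A distribution has a factorization of order $d+1$ if it is a product of nonnegative functions, each depending on at most $d+1$ variables.*

**Lemma 5** *In an accurate run, for $0\le i\le n$,*

$$L(\mathcal F_i)\le\Phi(\rho)+\varepsilon/4\le L_d+\varepsilon/2 .$$

*If $p$ has a factorization of order $d+1$, then $\Phi(a)\to0$ as $a\to0$.*

**Proof:** The families $\mathbf S_l\cup\{X_l\}$ with $l\le i$ are test sets at stage $i$. By (3), Lemmas 1 and 4, and (2),

$$H_{q_i}(\mathbf O)=H(\mathbf W_i)+\sum_{l\le i}H_{q_i}(X_l\mid\mathbf S_l)\ \ge\ H(\mathbf O)+L(\mathcal F_i)-n\omega(\rho).$$

By Lemma 4, $q_i$ is one of the distributions in the definition of $\Phi(\rho)$. Since $n\omega(\rho)=\varepsilon/4$, the first inequality follows.

For the second, let $\mathcal H$ have in-degree at most $d$ and loss $L_d$, and let $u$ be any distribution in the definition of $\Phi(\rho)$. Apply the chain rule in a topological order of $\mathcal H$ and drop the non-parents from each condition. With Lemma 1, this gives

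$$H_u(\mathbf O)\le\sum_XH_u(X\mid\mathbf{Pa}^{\mathcal H}_X)\le H(\mathbf O)+L_d+n\omega(\rho).$$

The last claim is the maximum-entropy property of log-linear models (Csiszár, 1975). Suppose that $p=\prod_c f_c$ is a factorization of order $d+1$ and that $u$ agrees with $p$ on all sets of size $d+1$. Each $f_c$ then has the same distribution under $u$ as under $p$. In particular, it is positive with $u$-probability one. By Gibbs' inequality,

$$H_u(\mathbf O)\le-\mathbb E_u\log p=-\sum_c\mathbb E_u\log f_c=-\sum_c\mathbb E_p\log f_c=H(\mathbf O).$$

As $a\to0$, every limit point of the maximizers defining $\Phi(a)$ is such a $u$. Compactness of the simplex and continuity of entropy give $\limsup\Phi(a)\le0$. Taking $u=p$ shows that $\Phi(a)\ge0$. $\square$

It remains to control the level. PES may remove a variable that has children in the final model, and marginalizing such a variable creates new dependences. To track these we use the c-components of Tian and Pearl (2002), together with their parents.

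**Definition (Width)**

*Let $\mathbf W$ be a nonempty set of nodes of a DAG $\mathcal M$, and let $\mathbf A$ consist of $\mathbf W$ and its ancestors. Call the nodes of $\mathbf A\setminus\mathbf W$ hidden. A* tie *is an edge $U\to V$ within $\mathbf A$ whose tail $U$ is hidden. The* classes *are the connected components of $\mathbf A$ under the ties. The* block *of a class is the set of nodes of $\mathbf W$ that lie in the family of some member of the class. The* width *$w(\mathcal M,\mathbf W)$ is the size of the largest block, minus one.*

When $\mathbf W$ contains all the nodes, the blocks are the families and the width is $\deg(\mathcal M)$. We say that $\mathbf S\subseteq\mathbf W\setminus X$ *shields* $X$ in $(\mathcal M,\mathbf W)$ if $X\perp_{\mathcal M}\mathbf W\setminus(\mathbf S\cup\{X\})\mid\mathbf S$.

**Lemma 6**

1. *Some $X\in\mathbf W$ is shielded in $(\mathcal M,\mathbf W)$ by a set of size at most $w(\mathcal M,\mathbf W)$.*
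2. *If $|\mathbf W|\ge2$ and $\mathbf S$ shields $X$ in $(\mathcal M,\mathbf W)$, then $w(\mathcal M,\mathbf W\setminus X)\le\max\{w(\mathcal M,\mathbf W),\,|\mathbf S|-1\}$.*

**Proof:** We work in the moral graph of the subgraph induced by $\mathbf A$. We claim that two nodes of $\mathbf W$ share a block if and only if they are joined by a path whose interior nodes are all hidden.

Consider such a path. Each of its edges lies in the family of some $V\in\mathbf A$, and every hidden member of that family is in the class of $V$. Consecutive edges share a hidden node, so all these nodes $V$ lie in one class. The block of that class contains both endpoints.

Conversely, consider a class. If it has no hidden node, it is a single node and its block is a clique. Otherwise its hidden nodes induce a connected subgraph, because a chain of ties can pass through a node $V\in\mathbf W$ only as $U\to V\leftarrow U'$, and then $U$ and $U'$ are adjacent. Moreover, the family of each member of the class contains a hidden member of the class. So every node of the block is adjacent to this connected subgraph, and the claim follows.

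For part 1, choose $X\in\mathbf W$ with no proper descendant in $\mathbf W$. It has no child in $\mathbf A$, so it lies in only one block $\mathbf B$. By the claim, on any path leaving $X$ the next node of $\mathbf W$ belongs to $\mathbf B\setminus X$. Hence $\mathbf B\setminus X$ shields $X$.

For part 2, the claim implies that every block containing $X$ lies within $\mathbf S\cup\{X\}$. When $X$ is removed from $\mathbf W$, the set $\mathbf A$ does not grow, and the only new ties are edges $X\to V$. The old classes of $X$ and of each such $V$ have blocks that contain $X$. Thus each new class lies within a single old class, or within the union of the old classes whose blocks contain $X$. Its block is accordingly a subset of an old block or a subset of $\mathbf S$. $\square$

**Lemma 7** *Consider an accurate run of level $k\ge1$, and let $i$ be the first stage with $|\mathbf S_i|=k$. If $\deg(\mathcal H)<k$, and $\mathcal H\le\mathcal F_n$ or $\mathcal H\le\mathcal F_{i-1}$, then*

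$$L(\mathcal H)>L(\mathcal F_{i-1})+\theta^2/2 .$$

**Proof:** For each $l<i$, the set $\mathbf S_l$ d-separates $X_l$ from $\mathbf W_l\setminus\mathbf S_l$ in both $\mathcal F_n$ and $\mathcal F_{i-1}$. It therefore shields $X_l$ in $(\mathcal H,\mathbf W_{l-1})$. We have $w(\mathcal H,\mathbf O)<k$ and $|\mathbf S_l|<k$, so repeated use of part 2 of Lemma 6 gives $w(\mathcal H,\mathbf W_{i-1})<k$. By part 1, some $\mathbf S$ with $|\mathbf S|<k$ shields some $X$ in $(\mathcal H,\mathbf W_{i-1})$.

The candidate $(X,\mathbf S)$ was examined at stage $i$ before round $k$, and did not pass. By Lemma 4, its defect exceeds $\theta^2/2$.

Let $\mathcal F'$ be the DAG that $\mathcal F_i$ would have been had this candidate been accepted. Every distribution included in $\mathcal H$ satisfies the $i$ independences just exhibited, so by the chain rule it is included in $\mathcal F'$. Therefore $L(\mathcal H)\ge L(\mathcal F')$. By (2), $L(\mathcal F')$ equals $L(\mathcal F_{i-1})$ plus the defect of $(X,\mathbf S)$. $\square$

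We can now state the finite-sample guarantee. It assumes nothing about $p$.

**Theorem 8** *Let $p$ be arbitrary. In every accurate run, and hence with probability at least $1-\delta$, PES returns a DAG $\mathcal G$ with the following properties, where $k$ is the level of the run.*

1. *$L(\mathcal G)\le L_d+\varepsilon$.*
2. *$L(\mathcal G')\ge L(\mathcal G)+\eta$ for every $\mathcal G'<\mathcal G$.*
3. *$\deg(\mathcal G)\le k$, with equality if $L(\mathcal G)\le\theta^2/2$. In all cases, $k$ is at most the largest in-degree of a DAG having properties 1 and 2.*
4. *With $t=\max(d+1,k+2)$, the run uses $O(n^{k+d+3})$ tables, each on at most $t$ variables. It draws*
$$m=\tilde O\big(n^{12}\varepsilon^{-4}(r^{t}+\log(1/\delta))\big)$$
*records and performs $m\,n^{k+d+O(1)}$ arithmetic operations.*

**Proof:** Parts 1 and 2 follow from Lemmas 3 and 5.

Since $\mathcal G\le\mathcal F_n$, we have $\deg(\mathcal G)\le k$. This settles part 3 when $k=0$, so let $k\ge1$. If $\deg(\mathcal G)<k$, then Lemma 7 gives $L(\mathcal G)>\theta^2/2$, which proves the statement about equality.

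For the rest of part 3, take $i$ as in Lemma 7. Starting from $\mathcal F_{i-1}$, repeatedly pass to a strictly included DAG as long as this can be done with an increase in loss of less than $\eta$. Each step reduces the number of edges, so there are fewer than $n^2/2$ steps. The final DAG $\mathcal H$ has property 2, and by Lemma 5,

$$L(\mathcal H)\le L(\mathcal F_{i-1})+\theta^2/2\le L_d+\varepsilon .$$

So $\mathcal H$ has property 1, and Lemma 7 forces $\deg(\mathcal H)\ge k$.

For part 4, each of the $n$ stages uses at most $\sum_{j\le k}5n^{j+d+2}$ tables. BES takes fewer than $n^2$ steps, considers $O(n^{k+1})$ moves at each, and needs only tables on at most $k+1$ variables. The forward phase draws at most $2n^2N_k$ records. Adding the last batch and substituting the orders of $\theta$ and $\beta$ gives the bound on $m$. Each table is built and compared in $m\,n^{O(1)}$ operations. $\square$

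Our main theorem follows by taking $\varepsilon$ small.

**Theorem 9** *Suppose that*

*(A) $p$ has the composition property, or*

*(B) $p$ has a factorization of order $d+1$.*

*There is an $\varepsilon_0>0$, depending only on $p$ and $d$, such that for $\varepsilon<\varepsilon_0$ the following holds with probability at least $1-\delta$. PES returns an inclusion-optimal model $\mathcal G$, no model that it visits has in-degree greater than $\deg(\mathcal G)$, and the bounds in part 4 of Theorem 8 hold with $k=\deg(\mathcal G)$.*

*If (A) holds, or if $p$ is included in some DAG of in-degree at most $d$, we may take $\varepsilon_0=\Delta$.*

**Proof:** Consider an accurate run. It suffices to show that $L(\mathcal G)<\Delta$. For then $L(\mathcal G)=0$, part 2 of Theorem 8 gives inclusion optimality, and part 3 gives $k=\deg(\mathcal G)$.

If $p$ is included in a DAG of in-degree at most $d$, then $L_d=0$, so $L(\mathcal G)\le\varepsilon<\Delta$.

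Under (B), Lemmas 3 and 5 give $L(\mathcal G)\le\Phi(\rho)+3\varepsilon/4$, which tends to zero with $\varepsilon$.

Under (A), fix a stage $i$ and a variable $Y\in\mathbf W_i\setminus\mathbf S_i$. In $q_i$, the variables $X_i$ and $Y$ are independent given $\mathbf S_i$. Since $\mathbf S_i\cup\{X_i,Y\}$ is a test set, Lemmas 1 and 4 give

$$I(X_i;Y\mid\mathbf S_i)\le2\omega(\rho)<\Delta .$$

This information is therefore zero for every such $Y$. By composition, every accepted candidate has defect zero. Hence $L(\mathcal F_n)=0$ and $L(\mathcal G)\le\varepsilon/2<\Delta$. $\square$

To obtain a large-sample statement for a dataset of $m$ records, let $\varepsilon$ and $\delta$ tend to zero slowly enough that even a run of level $n-1$ needs at most $m$ records. No knowledge of $\varepsilon_0$ is then required. Note also that when $L_d=0$, only the gap among sparse models matters. The conclusion holds as soon as $\varepsilon$ is below the smallest positive loss of a DAG with in-degree at most $k$.

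The level can be bounded in advance by a parameter that is defined for every distribution.

**Corollary 10** *Let $p$ be any distribution whose inclusion-optimal models all have in-degree at most $K\le n-1$. With $d=K$ and $\varepsilon<\Delta$, PES finds one of them with probability at least $1-\delta$, using $O(n^{2K+3})$ tables on at most $K+2$ variables.*

**Proof:** An inclusion-optimal model exists, so $L_K=0$. Theorem 9 applies and gives $k=\deg(\mathcal G)\le K$. $\square$

If $p$ is perfect with respect to a DAG over $\mathbf O$, that DAG is the only inclusion-optimal model up to equivalence, and $K$ can be taken to be its in-degree. Corollary 10 thus carries polynomial search with low-order statistics from the perfect case to all discrete distributions.

We now consider hidden variables and selection bias. Suppose that the joint distribution of the observed, hidden and selection variables is a product of factors. Fix the selection variables, group the factors that are linked through shared hidden variables, and sum out the hidden variables within each group. If every group involves at most $d+1$ observed variables, then (B) holds *for all values of the parameters*. Perfectness is not needed.

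When the generative model is a DAG with hidden variables and the distribution is perfect with respect to it, we obtain a guarantee that the answer is sparse.

**Corollary 11** *Let $p$ be the marginal on $\mathbf O$ of a distribution that is perfect with respect to a DAG $\mathcal M$, and let $w=w(\mathcal M,\mathbf O)$. With $d=0$ and $\varepsilon<\Delta$, with probability at least $1-\delta$, PES returns an inclusion-optimal model of in-degree at most $w$, using $O(n^{w+3})$ tables on at most $w+2$ variables.*

**Proof:** Composition holds because it holds for d-separation (Chickering and Meek, 2002, Proposition 1). By Theorem 9, it remains to show that $k\le w$ in an accurate run.

Assume inductively that $w(\mathcal M,\mathbf W_{i-1})\le w$. By part 1 of Lemma 6, stage $i$ has a candidate with defect zero and at most $w$ parents. By Lemma 4, $|\mathbf S_i|\le w$. The accepted candidate has defect zero, by the proof of Theorem 9, so perfectness implies that $\mathbf S_i$ shields $X_i$ in $(\mathcal M,\mathbf W_{i-1})$. Part 2 of Lemma 6 continues the induction. $\square$

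Under composition, regeneration can be dispensed with. The absence of overshoot then holds in the original setting of single-edge moves and a general score.

**Corollary 12** *Let $p$ have the composition property, and let $s$ be a locally consistent score. Modify PES so that $(X,\mathbf S)$ passes at stage $i$ when $s(X,\mathbf S\cup\{Y\})<s(X,\mathbf S)$ for every other $Y\in\mathbf W_{i-1}\setminus\mathbf S$, and so that BES uses $s$. With probability tending to one:*

1. *the output $\mathcal G$ is inclusion optimal;*
2. *the level is $k=\deg(\mathcal G)$, and $O(n^{k+2})$ distinct local scores are evaluated, each on at most $k+2$ variables;*
3. *$\mathcal F_n$ can be built from the empty graph by single-edge additions that each raise the score.*

**Proof:** There are finitely many score comparisons, so we may assume that all of them agree with $p$. By composition, a candidate then passes exactly when its defect is zero. So $\mathcal F_n$ includes $p$, and part 1 follows from the result on BES quoted in Section 2.4.

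Suppose that $\deg(\mathcal G)<k$. The first paragraph of the proof of Lemma 7, with $\mathcal H=\mathcal G$, yields a candidate with fewer than $k$ parents at a stage that accepted $k$. Its d-separation holds in $\mathcal G$, which includes $p$, so it would have passed. Hence $k=\deg(\mathcal G)$. Every score evaluated has at most $k+1$ parents, which proves part 2.

For part 3, let $\mathbf P\subsetneq\mathbf S_i$. The candidate $(X_i,\mathbf P)$ failed in an earlier round of stage $i$, so its defect is positive. Since $(X_i,\mathbf S_i)$ has defect zero, the chain rule gives $I(X_i;\mathbf S_i\setminus\mathbf P\mid\mathbf P)>0$. By composition, some $Y\in\mathbf S_i\setminus\mathbf P$ has $I(X_i;Y\mid\mathbf P)>0$, and adding $Y\to X_i$ raises the score. Repeating this builds every parent set. $\square$

## 4 Examples

One might hope to dispense with composition simply by letting GES add $d$ edges at a time. The following family shows that, already for $d=2$, no fixed number of edges removes the bad local maxima.

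**Proposition 1** *For each $h\ge0$ there are a distribution $p$ on $3(2^{h+1}-1)$ binary variables, included in a DAG of in-degree two, and a DAG $\mathcal G$ of in-degree at most two with the following properties. The DAG $\mathcal G$ is alone in its equivalence class and has loss $\log2$. Deleting an edge increases the loss, and adding up to $h+1$ edges leaves it unchanged.*

**Proof:** Take a tree in which every internal vertex has degree three and every leaf is at distance $h+1$ from a central vertex. Place a binary variable on each edge of the tree, and call the $3\cdot2^h$ variables next to leaves *outer*. Let $p$ be uniform on the assignments that have even parity at every internal vertex.

If we root the tree at a leaf, each parity constraint makes one variable the exclusive-or of the two below it, and the other $3\cdot2^h-1$ outer variables are independent fair bits. So $p$ is included in a DAG of in-degree two, and $H(\mathbf O)=(3\cdot2^h-1)\log2$.

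Now root the tree at its center. In $\mathcal G$, the outer variables have no parents, and each other variable has as parents the two variables below it. Then $L(\mathcal G)=\log2$. The two parents of a node are never adjacent, so no edge is covered and $\mathcal G$ is alone in its class.

Because $p$ is uniform on a linear space, a variable is either independent of a set $\mathbf Z$ or equal to the exclusive-or of a subset of $\mathbf Z$. The nonempty sets of variables whose exclusive-or always vanishes are the edge boundaries of the nonempty sets $C$ of internal vertices. Since $C$ spans at most $|C|-1$ edges, its boundary has at least $|C|+2$ members. In particular, the variables are pairwise independent, so deleting an edge of $\mathcal G$ raises the loss by $\log2$.

New parents cannot help a variable that its parents already determine. Suppose that an outer variable $X$ depends on a set $\mathbf Z$ of its non-descendants. Then some boundary within $\mathbf Z\cup\{X\}$ contains $X$ and no other variable on the path from $X$ to the center. The corresponding set $C$ contains all $h+1$ internal vertices of that path, so $|\mathbf Z|\ge h+2$. $\square$

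For $h=0$, the DAG $\mathcal G$ is the empty graph at which GES stops. For larger $h$, the example shows what regeneration accomplishes. Suppose that PES has removed the non-outer variables with the parents they have in $\mathcal G$. The only dependence left involves all $3\cdot2^h$ outer variables, and no small table on those variables reveals it. But if one outer variable is redrawn independently and the change is propagated, the parity at the center fails half the time. A table on three variables then rejects the candidate.

The example also shows that $k$ can be much larger than $d$. A run that removes variables from the center outward ends with $k=3\cdot2^h-1$, whereas one that follows the tree rooted at a leaf ends with $k=2$. Both runs return inclusion-optimal models of the corresponding in-degree.

## 5 Conclusion and Final Remarks

We have shown that an inclusion-optimal Bayesian network can be found without composition, faithfulness or positivity, given only a bound on the order of the interactions. The tables required are on at most one more variable than the generative factors or the families of the answer. Under composition alone, the original conclusion now comes with a polynomial bound for every fixed in-degree of the output. Theorem 8 also gives, for PES, a bound of the kind that Chickering and Meek (2002) asked for on the number of records needed.

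Three limitations remain. Without composition, $d$ must be supplied; if it is too small, Theorem 8 still holds, but the output need not include $p$. The output need not have the fewest parameters, and Section 4 shows that the choice among passing candidates can matter greatly. Finally, we have not optimized the powers of $n$ and $1/\varepsilon$ in the sample size, and we have not evaluated the algorithm empirically.
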